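# SEMIDEFINITE OPTIMIZATION PROBLEMS WITH A PRESCRIBED ITERATION PROFILE FOR A PARAMETRIC KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi-Hafshejani and Fakharzadeh proved the iteration bound $O(p\,n^{\frac{p+1}{2p}}\log\frac n\varepsilon)$ for a large-update interior-point algorithm whose kernel has a parameter $p\ge1$. Their experiments favor $p=1$, the value with the largest exponent. We show that, under exact or backtracking line search with a fraction-to-the-boundary safeguard, their exponent is the only restriction on how the order of the iteration count varies over finitely many parameters. Fix the update parameter, the safeguard and distinct values $p_1,\dots,p_k$. For every large even $n$ and arbitrary targets $1\le T_j\le n^{(p_j+1)/(2p_j)}$, we construct one centrally started semidefinite problem of order $n$, with a bounded number of constraints, on which each $p_j$ needs $\Theta(T_j+\log\frac n\varepsilon)$ iterations. Here the threshold $\tau$ is a small fixed multiple of $n$. For smaller $\tau\ge1$ the upper estimate has an extra factor $\log\frac n\tau$. The logarithmic kernel can be included. On a compact parameter interval, a continuous function is an attainable exponent profile exactly when it lies between $0$ and $\frac{p+1}{2p}$.

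**Keywords.** Kernel function; Semidefinite optimization; Large-update method; Iteration lower bound.

**2020 Mathematics Subject Classification.** 90C51, 90C22, 90C60.

## 1. INTRODUCTION

Many primal-dual Interior-Point Methods (IPMs) for Semidefinite Optimization (SDO) use the scaling of Nesterov and Todd [1]. Peng, Roos and Terlaky [2] replaced the logarithmic barrier in these methods by self-regular functions, which lowered the large-update bound from $O(n\log\frac n\varepsilon)$ to $O(\sqrt n\log n\log\frac n\varepsilon)$. Bai, El Ghami and Roos [3] gave an analysis for a broad class of kernel functions, and Wang, Bai and Roos [4] applied this approach to SDO.

Fathi-Hafshejani and Fakharzadeh [5] studied the family
$$\psi_p(t)=\frac{t^2-1}{2}-\int_1^t\Big(\frac{e-1}{e^x-1}\Big)^p dx,\qquad p\ge1. \tag{1.1}$$
They obtained the bound $O(p\,n^{\chi(p)}\log\frac n\varepsilon)$ with $\chi(p)=\frac{p+1}{2p}$, which recommends $p\approx\log n$. However, when they tested $p\in\{1,2,2.5\}$ against eight older kernels, the best choice was $p=1$. One may therefore hope to improve their results in two ways: by lowering the exponent for some $p$, or by proving a relation between the costs of different parameters on the same problem.

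The published lower bounds closest to this question concern linear optimization. Powell [6] slowed down Karmarkar's algorithm with a discretized curved boundary. Todd and Ye [7] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [8] bent the central path with repeated constraints, and Mut and Terlaky [9] used such problems to obtain an almost $\sqrt n$ bound for a predictor-corrector method. Allamigeon, Benchimol, Gaubert and Joswig [10] forced exponentially many iterations when the duality gap has to fall by a doubly exponential factor. For SDO, Muramatsu and Vanderbei [11] found a problem on which affine scaling converges with one direction and can fail with others. None of these works prescribes the iteration counts of a family of directions on a common problem.

In this paper, we show that neither improvement is possible for the two safeguarded line searches of Section 2. For finitely many parameters, the orders of the iteration counts can be chosen independently, anywhere between $\log\frac n\varepsilon$ and $n^{\chi(p)}$ (Corollary 6.3). The estimates match up to constants when the threshold $\tau$ is a small multiple of $n$, and up to a factor $\log n$ when $\tau=1$. On a compact interval of parameters, every continuous exponent profile between $0$ and $\chi$ occurs (Corollary 6.4). In particular, $\psi_1$ can beat the logarithmic kernel by a factor $n^{1-o(1)}$, and it can lose by such a factor.

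The form of the statement is borrowed from the theorem of Greenbaum, Pták and Strakoš [12] that any nonincreasing convergence curve is possible for GMRES. We also borrow the curved boundary of [6] and the repeated constraints of [8]. Our problems first bring all kernels to the same noncentral point. At that point, linear functionals of the search direction approximate every continuous function of $p$. These functionals decide which curved constraints the algorithm will meet.

Section 2 recalls the algorithm. Section 3 introduces block problems with explicit search directions, and Section 4 estimates their step sizes. The test problems are built in Section 5 and their iterations are counted in Section 6. Sections 7 and 8 contain examples and concluding remarks.

We write $E$ for the identity matrix, $A\bullet B=\mathrm{Tr}(AB)$ for symmetric $A,B$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,\tau,\varepsilon$ or the prescribed iteration counts.

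## 2. PRELIMINARIES

Consider the pair
$$\min\{A_0\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=A_0,\ S\succeq0\Big\},$$
where the matrices have order $n$ and $A_1,\dots,A_m$ are linearly independent. Given a strictly feasible pair and $\mu>0$, let $D\succ0$ satisfy $D^2SD^2=X$, and put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
The search direction for a kernel $\psi$ is the unique solution [4, 5] of
$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \Delta S\in\mathrm{span}\{A_1,\dots,A_m\},\qquad D_X+D_S=-\psi'(V). \tag{2.1}$$
Let $\Psi=\mathrm{Tr}\,\psi(V)$ and $\delta=\frac12\|\psi'(V)\|$, and let $f(\alpha)$ be the change in $\Psi$ caused by a step of size $\alpha$.

The generic algorithm in [5] leaves the step size to a line search. Fix $\gamma\in(0,1)$, and let $\hat\alpha$ be the largest $\alpha\le1$ satisfying the safeguard
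$$X+\alpha\Delta X\succeq(1-\gamma)X,\qquad S+\alpha\Delta S\succeq(1-\gamma)S.$$
We consider two rules.

**(E)** Take a minimizer of $f$ on $[0,\hat\alpha]$.

**(B)** Take the first of $\hat\alpha,\hat\alpha/2,\hat\alpha/4,\dots$ with $f(\alpha)\le-\alpha\delta^2$. This test is inequality (5.9) of [5].

> **Algorithm 1.** Input: $\theta\in(0,1)$, $\tau\ge1$, $\varepsilon\in(0,1]$ and a strictly feasible pair with $X^0S^0=E$. Set $\mu:=1$.
>
> While $n\mu>\varepsilon$, perform an outer iteration:
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi>\tau$, solve (2.1), choose $\alpha$, and move to $(X+\alpha\Delta X,S+\alpha\Delta S)$.

We denote by $K(p)$ the total number of inner iterations with the kernel $\psi_p$. The index $p=0$ is reserved for the logarithmic kernel $\psi_0(t)=\frac{t^2-1}2-\log t$. Put
$$q=\max\{p,1\},\qquad \chi=\chi(p)=\frac{q+1}{2q},\qquad \beta_p(t)=t-\psi_p'(t),\qquad \nu=(1-\theta)^{-1/2}.$$
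The index $p$ is often omitted. All these kernels satisfy $\psi(1)=\psi'(1)=0$ and have the following properties.

**(K1)** $\beta>0$, $\psi''\ge1$, $\psi''$ is decreasing, and $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$.

**(K2)** For $0<t\le1$, we have $ct^{-q}\le\beta(t)\le Ct^{-q}$ and $\psi''(t)\le Ct^{-q-1}$.

For (K1), see [5, Lemma 3.2 and (3.6)]. Property (K2) follows from $t\le e^t-1\le(e-1)t$, with constants that are uniform for $p\le P$, where $P\ge1$ is fixed. From (K1) we get $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$, so $\Psi\le2\delta^2$. We also get $t-1\le\psi'(t)\le t$ for $t\ge1$.

**Lemma 2.1.** *Suppose that $0<\alpha_0\le\hat\alpha$ and $f(\alpha)\le-\alpha\delta^2$ on $[0,\alpha_0]$. Then both rules decrease $\Psi$ by at least $\alpha_0\delta^2/2$.*

*Proof.* Rule (B) accepts some $\alpha\ge\alpha_0/2$, and (E) does at least as well. □

The default step $\tilde\alpha\le1$ of [5] is feasible, so $\gamma\tilde\alpha\le\hat\alpha$. By [5, Lemma 5.5], Lemma 2.1 applies with $\alpha_0=\gamma\tilde\alpha$. Hence, for both rules and $\tau=O(n)$, the analysis in [5, Section 6] gives
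$$K(p)=O\big(q\,n^{\chi(p)}\log\tfrac n\varepsilon\big) \tag{2.2}$$
on every problem. The denominator $p-1$ printed in [5, (6.5)] can be replaced by $p+1$, as the proof there shows. The same argument covers $\psi_0$.

**Lemma 2.2.** *Let $\theta_0=\frac12\min\{1,(\nu-1)(\nu^{3/2}-\nu)\}$. There is a positive $\tau_0<\min\{\frac12,\frac{(\nu-1)^2}{16}\}$, depending only on $\theta$, such that for $\tau\le\tau_0n$ every iterate satisfies*
$$\Psi\le n(\psi(\nu)+\theta_0)\le\nu^2n.$$

*Proof.* We have $\psi(\nu t)\le\psi(\nu)+\theta_0/2+C\psi(t)$ for all $t>0$, where $C$ depends only on $\theta$. Near $t=1$, this follows from $0\le\psi'(x)\le x$ for $x\ge1$. Elsewhere $t^2\le C\psi(t)$, and $\beta>0$ gives $\psi(\nu t)\le\psi(t)+\frac12(\nu^2-1)t^2$. So $\Psi\le n(\psi(\nu)+\theta_0/2)+C\tau$ after an update. Inner iterations decrease $\Psi$. □

From now on, $1\le\tau\le\tau_0n$.

## 3. THE BLOCK PROBLEMS AND THEIR PROPERTIES

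In this section, we describe problems on which (2.1) is a triangular scalar system. For a symmetric $2\times2$ matrix $Z$, let $Z^\#=\mathrm{Tr}(Z)E-Z$ be its adjugate. This operation is applied blockwise to block-diagonal matrices.

**Definition 3.1.** A *gate* and a *sink* are, respectively, blocks of the form
$$\begin{pmatrix}t+\xi&0\\0&t-\xi\end{pmatrix},\qquad\begin{pmatrix}\zeta&\xi\\ \xi&1\end{pmatrix}.$$
A *network* is a finite list of gates followed by sinks. Each block has its own variable ($t$ or $\zeta$) and a positive integer *weight* $w$. Its *input* $\xi$ is an affine function of the variables of the preceding gates. For a gate, we write $\eta=t+\xi$. The network is *balanced* if the quadratic form
$$Q=\sum_{\text{gates}}w\,(\Delta t)^2-\sum_{\text{all blocks}}w\,(\Delta\xi)^2 \tag{3.1}$$
vanishes for all increments of the gate variables.

Given a balanced network, let $\mathcal X$ be the affine space of block-diagonal matrices in which each block is repeated $w$ times. Their order is $n=2\sum w$. Let $L$ be the direction space of $\mathcal X$. Define $X^0\in\mathcal X$ by setting successively $t=\sqrt{1+\xi^2}$ and $\zeta=1+\xi^2$.

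The associated *block problem* has $A_0=S^0=(X^0)^\#$, a basis $A_1,\dots,A_m$ of $L^\#$, and $b_i=A_i\bullet X^0$. Thus $X^0S^0=E$, and $m$ is the number of blocks in the list. A congruence of the data turns the starting pair into $(E,E)$. It changes $V$ only by an orthogonal similarity and does not affect the iteration count.

**Lemma 3.2.** *On a block problem, all iterates satisfy $X\in\mathcal X$ and $S=X^\#$. On each block, $V=vE$ with $v=\sqrt{\det X/\mu}$. Moreover, with $g=-\psi'(v)$,*
$$X^\#\bullet\Delta X=\mu vg,\qquad D_S=D_X^\#,\qquad \mathrm{Tr}\,D_X=g.$$

*Proof.* For $Z\in L$ we have $Z\bullet Z^\#=2Q=0$. By polarization, $L\perp L^\#$. So every pair $(\Delta X,\Delta X^\#)$ with $\Delta X\in L$ satisfies the first two conditions in (2.1).

Suppose that $S=X^\#$. On one block, $D^2=X/\sqrt{\det X}$, so $\det D=1$ and $V=vE$. For the pair above, $D_S=D_X^\#$ and therefore
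$$D_X+D_S=\mathrm{Tr}(D_X)E=\frac{X^\#\bullet\Delta X}{\mu v}E.$$
The last condition in (2.1) becomes $2t\Delta t-2\xi\Delta\xi=\mu vg$ for a gate, and $\Delta\zeta-2\xi\Delta\xi=\mu vg$ for a sink. These equations can be solved in the order of the list. Uniqueness in (2.1) and induction finish the proof. □

Write the eigenvalues of $D_X$ on a block as $g/2\pm\omega$, with $\omega\ge0$. We call
$$\Xi=\max\{0,\omega-|g|/2\}$$
the *excess* of the block. The safeguard reads $\alpha(\omega-g/2)\le\gamma v$. After a feasible step,
$$v(\alpha)^2=(v+\alpha g/2)^2-\alpha^2\omega^2,\qquad v-\alpha(|g|+\Xi)\le v(\alpha)\le v+\alpha g/2. \tag{3.2}$$
The orthogonality of $D_X$ and $D_S$ gives
$$4\sum w\omega^2=\sum wg^2=2\delta^2. \tag{3.3}$$

**Lemma 3.3.** *Every block satisfies $\Xi\le|\Delta\xi|/\sqrt\mu$. In addition:*

**i)** *For a gate,*
$$t\Delta\eta=\tfrac12\mu vg+\eta\Delta\xi,\qquad|\Delta t|\le\tfrac12\sqrt\mu\,|g|+|\Delta\xi|,\qquad\Xi\le v|\Delta\xi|/t.$$

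**ii)** *For a sink, $\mu v(\alpha)^2=\mu v^2+\alpha\mu vg-(\alpha\Delta\xi)^2$.*

*Proof.* For a gate, $t\Delta t=\frac12\mu vg+\xi\Delta\xi$ and $t^2=\mu v^2+\xi^2$. These give the first two relations in i). One eigenvalue of $D_X$ is
$$\frac{v\Delta\eta}{\eta}=\frac g2-\frac{\xi g}{2t}+\frac{v\Delta\xi}t.$$
Hence $\Xi\le v|\Delta\xi|/t\le|\Delta\xi|/\sqrt\mu$. For a sink, $\det\Delta X=-(\Delta\xi)^2$, so $\omega^2=g^2/4+(\Delta\xi)^2/\mu$. This gives the remaining claims. □

## 4. ESTIMATES FOR THE STEP SIZE

In this section, $p\le P$. We show that the excesses control the iteration count on a block problem. For $H\ge1$, a block is called *$H$-regular* if $\Xi\le H\max\{1,v\}$. Put $v_H=c_*H^{-1/q}$, where $c_*\in(0,1)$ is a sufficiently small constant.

**Lemma 4.1.** *If a block is $H$-regular, $v\le v_H$ and $\alpha\le\hat\alpha$, then*
$$v(\alpha)^2\ge v^2(1+c\,\alpha v^{-q-1}).$$
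*A block that is $H$-regular throughout the run always satisfies $v\ge(1-\gamma)v_H$.*

*Proof.* By (K2), for small $c_*$ we have $g\ge cv^{-q}\ge2H/(1-\gamma)$. The safeguard gives $\alpha\Xi\le\gamma v$. Since $\omega^2-g^2/4\le\Xi(g+\Xi)$,
$$v(\alpha)^2\ge v^2+\alpha v\big((1-\gamma)g-\gamma\Xi\big)\ge v^2+\tfrac12(1-\gamma)\alpha vg.$$
For the second claim, note that $v$ starts at $1$, that updates increase it, and that every step has $v(\alpha)\ge(1-\gamma)v$. □

**Lemma 4.2.** *Suppose that all blocks are $H$-regular. Let $\underline v$ be the minimum of $(1-\gamma)v_H$ and all the values $v$. Then both rules choose $\alpha\ge c\underline v^{q+1}$ and multiply $\Psi$ by at most $1-c\underline v^{q+1}$.*

*Proof.* Since $H\le\underline v^{-q}$, property (K2) bounds both $(|g|/2+\omega)/v$ and $\psi''(\underline v/2)$ by $C\underline v^{-q-1}$. Take $\alpha_0=c\underline v^{q+1}$ with $c$ small. Then $\alpha_0\le\hat\alpha$, and $v+\alpha(g/2\pm\omega)\ge v/2$ for $\alpha\le\alpha_0$. The value $v(\alpha)$ is the geometric mean of these two numbers. By (K1), Taylor's theorem and (3.3),
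$$f(\alpha)\le-2\alpha\delta^2+\alpha^2\psi''(\underline v/2)\delta^2\le-\alpha\delta^2\qquad(\alpha\le\alpha_0).$$
Lemma 2.1 now gives a decrease of at least $\alpha_0\delta^2/2\ge\alpha_0\Psi/4$.

The function $\psi(t)-t^2/2$ is convex and decreasing. Also $\sum wv(\alpha)^2=\sum w(v^2+\alpha vg)$ by (3.3). So (3.2) gives, for every feasible $\alpha\ge0$,
$$f(\alpha)\ge\alpha\sum w\,(v-\beta(v))g=-2\alpha\delta^2.$$
The chosen step is therefore at least $\alpha_0/4$. □

**Lemma 4.3.** *Let $M\ge1$, and suppose that at every iterate all blocks are $H$-regular with $H=C_0(1+\sqrt{\mu M})$, where $C_0\ge1$ is a constant. Then*
$$K(p)\le C\log\tfrac n\tau\,\big(M^\chi+\log\tfrac n\varepsilon\big).$$

*Proof.* The number $H$ never increases, so $\underline v$ never decreases, by Lemma 4.1 and the safeguard. Call a step exceptional if $\underline v<\frac12(1-\gamma)v_H$. In such a step, blocks with $v\ge2\underline v$ end at or above $2\underline v$. By Lemmas 4.1 and 4.2, all other values $v$ grow by a factor of at least $1+c$. So $\underline v$ grows by a constant factor. It starts at or above $cM^{-1/2}$ and stays below $1$, so there are at most $C\log(2M)$ exceptional steps.

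Every other step multiplies $\Psi$ by at most $1-cH^{-2\chi}$. By Lemma 2.2, an outer iteration contains at most $C(1+(\mu M)^\chi)\log\frac n\tau$ such steps. There are $O(\log\frac n\varepsilon)$ outer iterations, and the numbers $\mu^\chi\le\sqrt\mu$ have a bounded sum. □

## 5. THE TEST PROBLEMS

We treat two settings together.

**Setting I.** $\Pi=\{0\}\cup[1,P]$, the rule is (E) or (B), and $\theta,\gamma\in(0,1)$ are arbitrary.

**Setting II.** $\Pi=[1,\infty]$, the rule is (B), and $\gamma^2<\theta$.

The point $\infty$ only serves to make $\Pi$ compact. We set $\psi_\infty'(t)=t$ for $t>1$. Then $\psi_p'(t)$ is jointly continuous on $\Pi\times(0,\infty)$ in Setting I, and on $\Pi\times(1,\infty)$ in Setting II.

Fix closed sets $F_j$ and open sets $U_j$ of $\Pi$ with $F_j\subseteq U_j$, for $1\le j\le k$. We shall build $k$ traps. Trap $j$ catches every $p\in F_j$ and no $p\notin U_j$.

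Let $s>0$ be sufficiently small in terms of $\theta,\gamma,\Pi$. None of the conditions imposed on $s$ below involves a constant chosen later. Put $\lambda_1=\gamma/s-1$. The first gate, the *source*, has variable $z$ and input $0$. A *probe* of slope $\lambda\in(0,\lambda_1]$ is a gate with input $\lambda(1-z)$.

We shall see that the first step gives $z$ and all probe variables the value $1-s$. At that point $\mu=\nu^{-2}$, and the source and a probe have the $v$-values
$$u_0=\nu(1-s)>1,\qquad u_\lambda=\nu\sqrt{(1-s)^2-\lambda^2s^2}\ge\nu\sqrt{(1-\gamma)(1+\gamma-2s)}.$$
In Setting II, we have $u_\lambda>1$ for small $s$. Put $B_p(u)=u\psi_p'(u)$. By Lemma 3.2, the direction of the probe variable minus the direction of $z$ is then $\frac{\mu}{2(1-s)}Y_\lambda(p)$, where
$$Y_\lambda(p)=\Big(1+\frac{\lambda^2s}{1-s}\Big)B_p(u_0)-B_p(u_\lambda).$$

**Lemma 5.1.** *The functions $Y_\lambda$, $0<\lambda\le\lambda_1$, span a dense subspace of the continuous functions on $\Pi$.*

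*Proof.* Let $\pi$ be a finite signed measure that annihilates every $Y_\lambda$. Since $\lambda^2$ is an affine function of $u_\lambda^2$, the function $\int B_p(u)\,d\pi(p)$ is a polynomial in $u$ on an interval ending at $u_0$. Now $B_p(u)=u^2-u\beta_p(u)$, with $B_0(u)=u^2-1$ and $B_\infty(u)=u^2$. Hence
$$u\int_{\Pi\cap[1,\infty)}\Big(\frac{e-1}{e^u-1}\Big)^p\,d\pi(p)$$
is also a polynomial on that interval. This function is analytic on $(1,\infty)$ and tends to zero at infinity, so it vanishes identically. By uniqueness of the Laplace transform, $\pi$ vanishes on $[1,\infty)$.

Only a point mass at $0$ (Setting I) or at $\infty$ (Setting II) can remain. At that point $B_p$ is increasing and $B_p(u_0)>0$, so $Y_\lambda(p)>0$. Thus $\pi=0$. The Hahn–Banach and Riesz theorems give the claim. □

For probes with variables $x_1,\dots,x_r$, put $x=(z,x_1,\dots,x_r)$, $d_l=x_l-z$ and $d=(d_1,\dots,d_r)$. When $\mu=\nu^{-2}$, the direction $\Delta x$ depends only on $(p,x)$, and it is continuous for $x$ near $\bar x=(1-s,\dots,1-s)$.

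By Urysohn's lemma and Lemma 5.1, there are slopes $\lambda_1,\dots,\lambda_r$, with $\lambda_1$ as above, and linear forms $\ell_j$ such that at $\bar x$
$$\ell_j(\Delta d)>4\Delta d_1\quad(p\in F_j),\qquad\ell_j(\Delta d)<0\quad(p\notin U_j). \tag{5.1}$$
By compactness, (5.1) and a bound $\|\Delta x\|\le G$ hold on a ball $\mathcal B$ around $\bar x$. Choose $h\in(0,\frac13]$ so that $3hG$ is less than its radius and $(1-2h)\frac{1+\nu}2\ge1$. Put
$$a_0=r\lceil\lambda_1^2+1\rceil,\qquad\bar d=1+\lambda_1+\nu\sqrt{64(r+k+5)a_0/s}.$$
Choose $\Lambda>0$ so that, for all $j$,
$$|\ell_j(d)|/h^2\le\Lambda h/k\qquad\text{whenever }\|d\|_\infty\le\bar d. \tag{5.2}$$

Let $a\ge4k+1$ be an integer constant, specified below. Given a large even $n$ and numbers $R_1,\dots,R_k\in[1,n]$, set
$$N=\Big\lfloor\frac{sn}{32(r+k+5)a_0a}\Big\rfloor,\qquad w_j=\lceil N/R_j\rceil,\qquad M_j=N/w_j.$$
Then $M_j\ge1$ and $cR_j\le M_j\le R_j$. The main blocks are listed in Table 1, where
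$$\phi_j=\frac{\ell_j(d)}{h^2}-1-\frac{\eta_*}{2k}.$$

**Table 1.** The main blocks.

| Block | Type and variable | Input | Weight |
|---|---|---|---|
| source | gate, $z$ | $0$ | $a_0aN$ |
| probe $l$ | gate, $x_l$ | $\lambda_l(1-z)$ | $aN$ |
| switch | gate, $t_*$ | $\xi_*=\Lambda(d_1-2h)$ | $N$ |
| trap gate $j$ | gate, $t_j$ | $\xi_j=\sqrt{M_j}\,\phi_j$ | $w_j$ |
| trap sink $j$ | sink, $\zeta_j$ | $\eta_j/2$ | $w_j$ |

It remains to balance the network. The two blocks of trap $j$ contribute at least $-\frac32N(\Delta\phi_j)^2$ to (3.1). Moreover,
$$\tfrac32\sum_j(\Delta\phi_j)^2\le(\Delta t_*)^2+C\|\Delta d\|^2.$$
So the switch and the traps together contribute at least $-C_1N\|\Delta d\|^2$, with $C_1$ independent of $a$. Take $a\ge2C_1$. Since $(\Delta d_l)^2\le2(\Delta x_l)^2+2(\Delta z)^2$, the choice of $a_0$ makes the form $Q$ of Table 1 positive semidefinite.

Write $Q$ as a sum of squares of $r+k+2$ linear forms. For each form, add a *balancing sink* of weight $a_0aN$ whose input is that form divided by $\sqrt{a_0aN}$. The network is now balanced, and its total weight is at most $(r+k+5)a_0aN\le sn/32$.

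Finally, add a last sink of weight $w'=\lfloor sn/32\rfloor$. Increase the weight of the source by the integer $w''$ that makes the total weight $n/2$, and give the last sink the input $\sqrt{w''/w'}\,z$. This preserves balance. The resulting problem has order $n$ and $m=2r+3k+5$ constraints. The final weight $w_0$ of the source satisfies
$$2w_0\ge(1-s/8)n. \tag{5.3}$$

In the next three lemmas, Algorithm 1 is run on this problem with any finite $p\in\Pi$.

**Lemma 5.2.** *The first step ends at $x=\bar x$ and decreases $\Psi$ by at least $\frac12ns\nu\psi'(\nu)$. After it, the switch satisfies $\frac{1+\nu}2\le v\le\nu$.*

*Proof.* Before the step, every block has $v=\nu$ and $\mu v^2=1$. Put $\sigma=\alpha\psi'(\nu)/(2\nu)$. Along the step, $z=x_l=1-\sigma$ and $d=0$. The entries of probe $l$ are $1-\sigma\pm\lambda_l\sigma$. Thus the probes satisfy the safeguard exactly when $\sigma\le s$.

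Consider the other blocks for $\sigma\le s$. The input of the switch is constant, so $|\alpha\Delta t_*|\le\sigma$ and $|\alpha\Delta\phi_j|\le\sigma$. Initially $\phi_j<-1$, so $t_j\ge\sqrt{M_j}$ and $\eta_j\le1$. Lemma 3.3 gives
$$|\alpha\Delta\xi_j|/t_j\le\sigma,\qquad|\alpha\Delta\eta_j|\le2\sigma,\qquad|\alpha\Delta t_j|\le2\sqrt{M_j}\,\sigma.$$
On this increment, the form $Q$ of Table 1 is at most $(a_0a+ra+1+4k)N\sigma^2\le3a_0aN\sigma^2$. So the inputs of the balancing sinks move by at most $2\sigma$. The input of the last sink moves by at most $\sqrt{32/s}\,\sigma\le6\sqrt s$.

By Lemma 3.3, every block other than a probe has $\alpha(|g|+\Xi)/v\le8\sqrt s$. For small $s$, these blocks satisfy the safeguard and keep $v(\alpha)\ge\frac{1+\nu}2$. Therefore $\hat\alpha=2\nu s/\psi'(\nu)$, which is less than $1$ for small $s$.

We have $f'(\alpha)=\sum2w\psi'(v(\alpha))v'(\alpha)$, and every $v'(\alpha)$ is negative. The source contributes $-w_0\psi'(\nu)\psi'(\nu(1-\sigma))$. The probes have total weight at most $sn/\lambda_1^2=O(s^3n)$, bounded $\psi'(v(\alpha))$, and $|v'(\alpha)|=O(1/s)$. They contribute $O(s^2n)$, with a constant depending only on $\theta,\gamma,\Pi$. All remaining terms are negative.

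Since $\delta^2=n\psi'(\nu)^2/4$, inequality (5.3) gives $f'\le-\delta^2$ on $[0,\hat\alpha]$ for small $s$. So both rules choose $\hat\alpha$, and the decrease is at least $\hat\alpha\delta^2=\frac12ns\nu\psi'(\nu)$. □

The next lemma shows that $d_1$ acts as a clock.

**Lemma 5.3.** *After the first step, the following hold.*

**i)** *The source satisfies $z<1-s/4$ and $v<\nu^{3/2}$. From the second outer iteration on, $d_1\ge1$.*

**ii)** *The iterates with $d_1<3h$ precede all others. Each of them has $\Psi>\tau$ and $\Delta d_1\ge1$.*

*Proof.* If the source had $v\ge\nu^{3/2}$, then $\psi(v)\ge\psi(\nu)+2\theta_0$. For small $s$, this contradicts (5.3) and Lemma 2.2. From the second outer iteration on, it follows that $z=\sqrt\mu\,v<\nu^{-1/2}$. For small $s$, this gives $z<1-s/4$ and $d_1>\lambda_1(1-z)-z\ge1$.

In the first outer iteration, Lemma 5.2 gives $\Psi\le n(\psi(\nu)-\frac12s\nu\psi'(\nu))$. If $z\ge1-s/4$, then convexity, (5.3) and $\psi(\nu)\le\nu\psi'(\nu)$ would give
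$$\Psi\ge n\big(1-\tfrac s8\big)\big(\psi(\nu)-\tfrac14s\nu\psi'(\nu)\big)\ge n\big(\psi(\nu)-\tfrac38s\nu\psi'(\nu)\big).$$
This contradiction proves i).

For ii), we need only consider the first outer iteration. Let $T=2/(1-\gamma)$. If $x_1\ge T$, the safeguard gives $x_1\ge2$, and hence $d_1\ge1$, at the next iterate.

If $x_1<T$, then $1-z<T/\lambda_1$. For small $s$, the source then has $v\ge\frac{1+\nu}2$. Hence $\Psi\ge n(\nu-1)^2/16>\tau$ and $\Delta z\le-\frac{\nu-1}{4\nu}$. By i), the input of probe 1 is at least $\lambda_1s/4\ge\gamma/8$. This probe also has $\mu vg\ge-\mu v^2\ge-x_1^2$. Therefore, for small $s$,
$$\Delta d_1\ge\Delta x_1\ge-\frac T2+\frac{\gamma\lambda_1(\nu-1)}{32\nu T}\ge1.$$
In both cases, the inequality $d_1\ge3h$ persists once it holds. An iterate with $d_1<3h$ has $x_1<2<T$, so it belongs to the second case. □

We call trap $j$ *inactive* at an iterate if $\phi_j\le-1$.

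**Lemma 5.4.** **i)** *Trap $j$ is inactive from the second outer iteration on. If $p\notin U_j$, it is inactive throughout the run.*

**ii)** *Let $p\in F_j$. The polygonal path of the iterates reaches $d_1=h^2$ during the first outer iteration. At the first such point, $\eta_j\ge4\sqrt{M_j}$. The step sizes up to that point, with the last one shortened, sum to at most $2$.*

*Proof.* By Lemma 2.2, every probe has $v\le1+\nu\sqrt{n/(aN)}$. Together with $0<z\le1$, this gives $\|d\|_\infty\le\bar d$. If $d_1\ge3h$, then $\eta_*>2\xi_*\ge2\Lambda h$, and (5.2) shows that all traps are inactive.

Now consider the iterates after the first step that have $d_1<3h$. By Lemma 5.3, the step sizes used since $\bar x$ sum to at most $d_1$. By induction, $\|x-\bar x\|\le Gd_1$, so these iterates lie in $\mathcal B$. Since $d=0$ at $\bar x$, (5.1) gives $\ell_j(d)\le0$ if $p\notin U_j$. The traps are also inactive at the starting point. This proves i).

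The inner loop terminates by (2.2), and it cannot do so while $d_1<3h$. So the path reaches $d_1=h^2$, with total step size at most $1+h^2$. For $p\in F_j$, (5.1) gives $\ell_j(d)\ge4h^2$ there.

Between $\bar x$ and that point, $\xi_*\le-\Lambda h$. As long as the switch has $v\ge1$, (3.2) and Lemma 3.3 show that a step multiplies its $v$ by a factor between $1-(1+1/h)\alpha\Delta d_1$ and $1$. The product of these factors is at least $1-2h$. By Lemma 5.2 and the choice of $h$, the switch therefore keeps $1\le v\le\nu$. Since $\xi_*<0$, we get $\eta_*\le\sqrt\mu\,v\le1$. Hence $\phi_j\ge2$ at the point in question, and $\eta_j>2\xi_j\ge4\sqrt{M_j}$. □

## 6. ITERATION COMPLEXITY

We first bound the excesses. From here on, constants may depend on $\theta,\gamma,P$ and the sets $F_j,U_j$.

**Lemma 6.1.** *Let $p\le P$. At every iterate:*

**i)** *The two blocks of trap $j$ have $\Xi\le C\sqrt{M_j}$. All blocks outside the traps have $\Xi\le C$.*

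**ii)** *All blocks are $C(1+\sqrt{\mu M})$-regular, where $M=\max(\{1\}\cup\{M_j:p\in U_j\})$.*

*Proof.* The source, the probes and the switch have weight at least $cn$. By Lemma 2.2 and (K2), they have $c\le v\le C$ and $|g|\le C$. Applying Lemma 3.3 in the order of the list, we get $|\Delta t|,|\Delta\xi|\le C\sqrt\mu$ for these gates. Thus $|\Delta\xi_j|\le C\sqrt{\mu M_j}$, and trap gate $j$ has $\Xi\le C\sqrt{M_j}$.

For this gate, Lemmas 4.1 and 2.2 give $cM_j^{-1/(2q)}\le v\le C\sqrt{M_j}$. Consequently
$$v+|g|\le C\sqrt{M_j},\qquad|\Delta t_j|+|\Delta\eta_j|\le C\sqrt{\mu M_j}. \tag{6.1}$$
This bounds the excess of trap sink $j$. It also gives $\sum w(\Delta t)^2\le C\mu n$. The remaining sinks have weight at least $cn$, so balance gives $|\Delta\xi|\le C\sqrt\mu$ for them. This proves i).

Suppose that trap $j$ is inactive, and let $v,g$ refer to its gate. Then $t_j\ge\sqrt{M_j}$, so the gate has $\Xi\le Cv$. Also $\eta_j=\mu v^2/(t_j-\xi_j)\le\mu v^2/\sqrt{M_j}$. By Lemma 3.3 and (6.1), the excess of its sink is at most
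$$\frac{|\Delta\eta_j|}{\sqrt\mu}\le\frac{C\sqrt\mu\,v(|g|+v)}{\sqrt{M_j}}\le C\sqrt\mu\,v. \tag{6.2}$$
If $p\in U_j$, this is at most $C\sqrt{\mu M}$. Such a trap can be active only when $\mu=1-\theta$, and then i) suffices.

If $p\notin U_j$, the gate is $C$-regular throughout the run. By Lemma 4.1, it has $v\ge c$, and hence $g\le C$. The quantity $\sqrt\mu\,v$ starts at $1$ and is unchanged by updates. By (3.2), it does not increase in a step from $v\ge1$, and it is at most $C$ after a step from $v<1$. So (6.2) is bounded by a constant. □

Define $R_-(p)=\max\{R_j:p\in F_j\}$ and $R_+(p)=\max\{R_j:p\in U_j\}$, where an empty maximum equals $1$.

**Theorem 6.2.** *Fix $\theta,\gamma,P$, one of the two settings, and the sets $F_j\subseteq U_j$. There are constants $c,C,m,n_0$ with the following property. For every even $n\ge n_0$ and all $R_1,\dots,R_k\in[1,n]$, there is an SDO problem of order $n$, with $m$ constraints and $X^0=S^0=E$, such that for all $\tau\in[1,\tau_0n]$ and $\varepsilon\in(0,1]$,*
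$$K(p)\ge c\,\big(R_-(p)^{\chi(p)}+\log\tfrac n\varepsilon\big)\qquad\text{for all finite }p\in\Pi,$$
$$K(p)\le C\log\tfrac n\tau\,\big(R_+(p)^{\chi(p)}+\log\tfrac n\varepsilon\big)\qquad\text{for all }p\in\Pi\text{ with }p\le P.$$

*Proof.* Take the problem of Section 5. The upper bound follows from Lemmas 6.1 and 4.3.

For the source, $g\ge-v$, so a step multiplies $z$ by at least $\frac12$. At termination, $z<\nu^{3/2}\sqrt{\varepsilon/n}$ by Lemma 5.3. Hence $K(p)\ge c\log\frac n\varepsilon$.

Now let $p\in F_j$. Consider the $K'$ steps in Lemma 5.4 ii), with the last one shortened, and let $v,g,\xi$ refer to trap sink $j$. Its input moves from at most $\frac12$ to at least $2\sqrt{M_j}$. Its determinant $\mu v^2$ starts at $1$ and stays positive. By the Cauchy–Schwarz inequality and Lemma 3.3 ii),
$$\frac{M_j}{K'}\le\sum(\alpha\Delta\xi)^2\le1+\sum\alpha vg_+,\qquad g_+=\max\{g,0\}. \tag{6.3}$$
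We claim that the last sum is at most $CM_j^{1-\chi}$. Recall that $\sum\alpha\le2$.

In Setting I, Lemmas 6.1 i) and 4.1 give $v\ge cM_j^{-1/(2q)}$. By (K2), $vg_+\le CM_j^{(q-1)/(2q)}=CM_j^{1-\chi}$, and the claim follows.

In Setting II, suppose that $g>0$. Then $g\le\beta(v)\le(2/v)^p$, so
$$vg\le2g^{1-1/p}\le2M_j^{1-\chi}(1+g^2/M_j).$$
Rule (B) gives $\sum\alpha\delta^2\le n\psi(\nu)\le\nu^2n$, and $\delta^2\ge w_jg^2/2$. Hence $\sum\alpha g^2\le CM_j$, and the claim follows with a constant independent of $p$.

By (6.3), $K(p)\ge K'\ge cM_j^\chi\ge cR_j^\chi$. □

**Corollary 6.3.** *Fix $\theta,\gamma\in(0,1)$ and distinct $p_1,\dots,p_k\in\{0\}\cup[1,\infty)$. For every large even $n$ and all targets $1\le T_j\le n^{\chi(p_j)}$, there is an SDO problem of order $n$, with $O(1)$ constraints and $X^0=S^0=E$, such that*
$$c\,\big(T_j+\log\tfrac n\varepsilon\big)\le K(p_j)\le C\log\tfrac n\tau\,\big(T_j+\log\tfrac n\varepsilon\big),\qquad1\le j\le k.$$
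*This holds for both rules, all $\tau\in[1,\tau_0n]$ and all $\varepsilon\in(0,1]$. In particular, $K(p_j)=\Theta(T_j+\log\frac n\varepsilon)$ when $\tau=\tau_0n$.*

*Proof.* Use Setting I with $P\ge\max_jp_j$. Take $F_j=\{p_j\}$, $U_j=\Pi\setminus\{p_i:i\ne j\}$ and $R_j=T_j^{1/\chi(p_j)}$. □

**Corollary 6.4.** *In Setting I, fix $\varepsilon\in(0,1]$ and a continuous function $\kappa:\Pi\to[0,\infty)$. The following are equivalent.*

**i)** *$\kappa(p)\le\chi(p)$ for all $p\in\Pi$.*

**ii)** *For every $\rho>0$ and every large even $n$, there is an SDO problem of order $n$ with $X^0=S^0=E$ on which*
$$n^{\kappa(p)-\rho}\le K(p)\le n^{\kappa(p)+\rho}$$
*for all $p\in\Pi$, both rules and all $\tau\in[1,\tau_0n]$.*

*Proof.* By (2.2), ii) implies i). Conversely, cover $\Pi$ by finitely many nonempty closed sets $F_j$, each contained in an open set $U_j$ on which $\kappa/\chi$ varies by at most $\rho/2$. Pick $p_j\in F_j$ and put $R_j=n^{\kappa(p_j)/\chi(p_j)}$. Both numbers $R_\pm(p)^{\chi(p)}$ then lie between $n^{\kappa(p)-\rho/2}$ and $n^{\kappa(p)+\rho/2}$. For large $n$, the constants and logarithms in Theorem 6.2 are absorbed by $n^{\rho/2}$. □

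**Remark 6.5.** In Setting I, formula (1.1) enters only through (K1), (K2) and Lemma 5.1. Hence Corollary 6.3 holds for any finite, linearly independent family of real-analytic kernels satisfying (K1) and (K2), each with its own $q\ge1$. Indeed, suppose that a linear combination over the family annihilates all $Y_\lambda$. By analyticity, the corresponding combination $B$ of the functions $u\psi'(u)$ satisfies
$$B(u)=B(u_0)\Big(1+\frac{u_0^2-u^2}{\nu^2s(1-s)}\Big)\qquad(u>0).$$
Since $B(1)=0$ and $u_0>1$, we get $B\equiv0$, so the combination is trivial. For example, the self-regular kernels $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$, $q>1$, of [2] may be added to the list.

## 7. EXAMPLES

**Example 7.1.** The experiments in [5] include $\psi_1,\psi_2,\psi_{2.5}$ and the logarithmic kernel. Table 2 shows three outcomes that Corollary 6.3 provides for fixed $\varepsilon$ and $\tau=\tau_0n$. The entries are proved orders of growth, not computed values. For the threshold $\tau=1$ used in [5], they hold up to a factor $\log n$.

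**Table 2.** Orders of the iteration counts on three families of problems.

| Family | $\psi_1$ | $\psi_2$ | $\psi_{2.5}$ | logarithmic |
|---|---|---|---|---|
| only $p=1$ is fast | $\log n$ | $n^{3/4}$ | $n^{7/10}$ | $n$ |
| only $p=1$ is slow | $n$ | $\log n$ | $\log n$ | $\log n$ |
| not monotone in $p$ | $n^{1/3}$ | $n^{2/3}$ | $n^{1/10}$ | $n^{1/2}$ |

**Example 7.2.** In Setting II, take $k=1$, $F_1=[2,\infty]$, $U_1=(1,\infty]$ and $R_1=n$. Then $K(1)=O(\log\frac n\tau\log\frac n\varepsilon)$. On the same problem, $K(p)\ge c\,n^{\chi(p)}\ge c\sqrt n$ for every $p\ge2$, with $c$ independent of $p$. This includes the choice $p=\log n$ behind the main bound of [5].

## 8. CONCLUDING REMARKS

For the safeguarded rules (E) and (B), the exponent $\frac{p+1}{2p}$ of [5] is the exact upper envelope of the attainable profiles. On a compact parameter interval, every nonnegative continuous profile below it occurs. So the advantage of $p=1$ observed in [5] can be polynomially large on some problems, but it does not hold on all problems.

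The results have several limits. The problems depend on $\theta$ and $\gamma$, and the density argument gives no practical value for $n_0$. The default step of [5] and unrestricted step sizes are not covered. Our estimates do not decide whether the factor $p$ in (2.2) is needed. Finally, the prescribed cost is added to $\log\frac n\varepsilon$ rather than multiplied by it. We do not know whether the cost per update, as $\varepsilon\to0$, can be prescribed just as freely.

## REFERENCES

[1] Y.E. Nesterov, M.J. Todd, Primal-dual interior-point methods for self-scaled cones, SIAM J. Optim. 8 (1998), 324-364.

[2] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Math. Program. 93 (2002), 129-171.

[3] Y.Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, SIAM J. Optim. 15 (2004), 101-128.

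[4] G.Q. Wang, Y.Q. Bai, C. Roos, Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function, J. Math. Model. Algorithms 4 (2005), 409-433.

[5] S. Fathi-Hafshejani, A. Fakharzadeh J., An interior-point algorithm for semidefinite optimization based on a new parametric kernel function, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 14.

[6] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, Math. Program. 62 (1993), 153-197.

[7] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996), 233-252.

[8] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008), 1-14.

[9] M. Mut, T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Optimization Online, 2014.

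[10] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018), 140-178.

[11] M. Muramatsu, R.J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, Math. Oper. Res. 24 (1999), 149-175.

[12] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996), 465-469.
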